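\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Xb}{\overline{\mathcal{X}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\stopdef}{\hfill$\blacktriangleleft$}

\title{Removing $\delta$: Approximate Differential Privacy Is Nearly Pure\\ for Independent Clients and for Additive Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many differentially private algorithms in use satisfy only the approximate, $(\eps,\delta)$, form of the definition. Zawacki and Abed showed that Gaussian noise has a heavy-tailed neighbor for which $\delta=0$, and argued that the relaxation is therefore of little use. We ask which mechanisms have such a neighbor. We prove that an arbitrary $(\eps,\delta)$-private mechanism, run on $n$ independent clients, agrees except with probability $4n\delta$ with a mechanism that is purely $2\eps$-private on all datasets. The bound involves neither the size of the records nor the size of the output. For linear queries over $N$ record types, no assumption on the data and no loss in $\eps$ are needed: every accuracy guarantee of an $(\eps,\delta)$-private mechanism is met by purely $\eps$-private noise, up to an added failure probability of $2N\delta/(e^\eps-1)$. Both probabilities are optimal up to a constant factor. We then treat infinitely many record types, and show that Gaussian noise in high dimension can be made pure precisely when the budget exceeds the Gaussian width of the query, up to lower order terms.
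\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

Differential Privacy (DP), introduced in \cite{dmns06}, promises each client that no outcome of an analysis becomes much more likely because of their participation. This pure form of the promise is often given up in practice. Gaussian noise, advanced composition and amplification by shuffling all rely on the approximate form \cite{dkmmn06}, which allows an additive error $\delta$. The usual advice is to take $\delta$ much smaller than $1/n$, where $n$ is the number of clients, and to think of the mechanism as pure except with a small probability. The definition supports that reading for one pair of neighboring datasets at a time \cite[Lemma 3.17]{dr14}. It does not supply a single pure mechanism that behaves like the given one.

Zawacki and Abed \cite{za25} found such a mechanism in one important case. Symmetric $\alpha$-stable noise is purely private for $1\le\alpha<2$, and it tends to Gaussian noise as $\alpha\to2$. They concluded that the Gaussian mechanism, and the $\delta$ that comes with it, can largely be dispensed with. Their example raises a general question. When is an approximately private mechanism statistically indistinguishable from a pure one with a comparable budget?

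The known answers either concern special mechanisms or require a very small $\delta$. In the non-interactive local model, approximate privacy can be reduced to pure privacy \cite{bns18}. In the central model, Lin, Wang, Ma and Wang \cite{lwmw25} purify a mechanism by randomized post-processing. Their method is efficient and applies to every dataset, but it needs $\ln(1/\delta)$ to be at least proportional to the dimension or bit length of the output. Fitzsimons \cite{fit26} purifies private multiplicative weights by using the explicit form of its likelihood, and Zou \cite{zou26} obtains the same rate for query release in polynomial time. For general linear queries, the optimal mean squared errors under the two definitions are known to agree up to polylogarithmic factors \cite{ht10,bdkt12,ntz13}. Elsewhere, consequences of pure privacy have been carried over to approximate privacy one at a time, with error terms of order $n\sqrt\delta$ for fixed $\eps$ \cite{ks14,rrst16}.

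We make three contributions. First, we show that an arbitrary $(\eps,\delta)$-DP mechanism on $n$ independent clients is within total variation distance $4n\delta$ of a $2\eps$-DP mechanism (Theorem~\ref{thm:indep}). Independence is used only to measure the distance, and the privacy guarantee holds for all datasets. As one consequence, the term $n\sqrt{\delta/\eps}$ in the max-information bound of \cite{rrst16} becomes $2n\delta$. Second, for linear queries over $N$ record types we show that a value of $\delta$ well below $(e^\eps-1)/N$ gives no advantage over $\delta=0$, with the same $\eps$, on every dataset and for every notion of additive error (Theorem~\ref{thm:linear}). Third, we give a purification theorem for additive noise with arbitrarily many record types (Theorem~\ref{thm:joint}). We use it to find the budget at which any noise, stable or not, can stand in for the Gaussian, including the leading constant (Theorem~\ref{thm:gauss}).

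Our proofs draw on ideas from other areas. Repairing a function one coordinate at a time is a standard device in monotonicity and Lipschitz testing \cite{gglrs00,jr13,bry14}, and \cite{djrt13} applied Lipschitz testing under product distributions to the testing of privacy. The step we add is to repair likelihoods with operators that are monotone, homogeneous and mass preserving. By an observation of Crandall and Tartar \cite{ct80}, such a repair for one client cannot increase the $\delta$ of another. For Theorem~\ref{thm:joint} we adapt Petridis's proof \cite{pet12} of Pl\"unnecke's inequality for sumsets, and combine it with a discounted envelope of the kind used in \cite{bcsz18,fit26}.

Section~\ref{sec:background} fixes definitions, and Section~\ref{sec:repair} constructs the repair operators. Section~\ref{sec:pure} proves the first two theorems. Section~\ref{sec:scale} studies how the pure budget scales with the set of possible changes to the query. Section~\ref{sec:error} shows that the error terms are optimal and that the hypotheses are needed. Section~\ref{sec:conclusion} closes with limitations and open questions.

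\section{BACKGROUND}
\label{sec:background}

Throughout, $t_+=\max\{t,0\}$ and $K=e^\eps$. Unless stated otherwise, $\eps>0$. The total variation distance between two laws with densities $p$ and $q$ is
\[
\TV(p,q)=\int(p-q)_+=\int(q-p)_+ .
\]
It is the least probability of disagreement in a coupling of the two laws.

\subsection{Differential Privacy}

\begin{definition}
(Neighboring Datasets) Records lie in a measurable space $\X$. Let $\Xb=\X\cup\{\bot\}$, where $\bot$ marks an absent client. A dataset is a vector $x\in\Xb^n$. We write $x^{(i)}$ for $x$ with its $i$th entry replaced by $\bot$, and call $x$ and $x^{(i)}$ neighbors of each other. \stopdef
\end{definition}

\begin{definition}
(Pure and Approximate Differential Privacy) A mechanism $\M$ is $(\eps,\delta)$-DP if
\[
\Pr[\M(x)\in S]\le e^\eps\Pr[\M(x')\in S]+\delta
\]
for all neighbors $x,x'$ and all measurable $S$. It is $\eps$-DP, or pure, if this holds with $\delta=0$. \stopdef
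\end{definition}

We say that $\M$ \emph{has densities} if the laws of $\M(x)$ have jointly measurable densities $p(x,y)$ with respect to one $\sigma$-finite measure $\nu$. This is automatic when either the set of records or the set of outputs is countable, and it holds for the usual continuous noise mechanisms. In this case $(\eps,\delta)$-DP is equivalent to
\begin{equation}
\label{eq:hockey}
\int\big(p(x,y)-Kp(x',y)\big)_+\,d\nu(y)\le\delta\qquad\text{for all neighbors }x,x'.
\end{equation}

\subsection{Additive Noise and Linear Queries}

\begin{definition}
(Pure Noise) The sensitivity set of a query $f$ with values in $\R^m$ is the symmetric set $B=\{f(x)-f(x'):x,x'\text{ neighbors}\}$. A probability law $Q$ on $\R^m$ is $\eps$-pure for $B$ if
\[
Q(S+b)\le e^\eps Q(S)\qquad\text{for all $b\in B$ and all measurable $S$.}
\]
Equivalently, the mechanism $f(x)+Y$ with $Y\sim Q$ is $\eps$-DP. \stopdef
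\end{definition}

\begin{definition}
(Linear Query) When there are $N$ record types, a dataset of any size is described by its histogram $x\in\Z_{\ge0}^N$. Two histograms are neighbors if they differ by a coordinate vector $e_z$. A linear query is a map $Ax=\sum_{z=1}^Nx_za_z$ with $a_z\in\R^m$. Its sensitivity set is $\{\pm a_1,\dots,\pm a_N\}$. \stopdef
\end{definition}

Our constructions produce functions whose integral is not exactly one. The next lemma accounts for this.

\begin{lemma}
\label{lem:norm}
(Normalization) Let $p$ be a probability density, and let $g\ge0$ have integral $Z\in(0,\infty)$. Then $\TV(p,g/Z)\le\int|p-g|$.
\end{lemma}
\begin{proof}
If $Z\le1$, then $(p-g/Z)_+\le(p-g)_+$. If $Z\ge1$, then $(g/Z-p)_+\le(g-p)_+$.
\end{proof}

\section{The Repair Operators}
\label{sec:repair}

Fix an output $y$ and regard its likelihood as a function of the dataset. Pure privacy asks that this function change by a factor of at most $K$ between neighbors. Enforcing this for a single client is easy. The danger is that doing so creates new violations for other clients, and that these multiply as we go through the clients in turn. The following three properties rule this out. In this section functions are defined everywhere, and inequalities between them are pointwise.

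\begin{definition}
(Repair Operator) Let $\mathcal C$ be a class of nonnegative integrable functions on a measure space, closed under maxima of pairs and under positive multiples. A map $T:\mathcal C\to\mathcal C$ is a repair operator if it is
\begin{itemize}
\item monotone: $u\le v$ implies $Tu\le Tv$;
\item homogeneous: $T(\lambda u)=\lambda Tu$ for $\lambda>0$;
\item mass preserving: $\int Tu=\int u$. \stopdef
\end{itemize}
\end{definition}

\begin{lemma}
\label{lem:contract}
(Repairs Do Not Increase Violations) Let $T$ be a repair operator, and let $S:\mathcal C\to\mathcal C$ satisfy $ST=TS$. Then
\[
\int(STu-KTu)_+\le\int(Su-Ku)_+,\qquad \int(Tu-KSTu)_+\le\int(u-KSu)_+ .
\]
If $u$ satisfies $Su\le Ku$ or $u\le KSu$ everywhere, then $Tu$ satisfies the same inequality everywhere.
\end{lemma}
\begin{proof}
We follow \cite{ct80}. Monotonicity gives $(Tv-Tw)_+\le T(v\vee w)-Tw$. Integrating and using preservation of mass,
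\[
\int(Tv-Tw)_+\le\int(v\vee w-w)=\int(v-w)_+ .
\]
Apply this to $(v,w)=(Su,Ku)$ and to $(v,w)=(u,KSu)$, and use homogeneity and $ST=TS$. The last assertion follows by applying $T$ to both sides of the inequality.
\end{proof}

We need two repair operators. The first acts on the record of one client. It clamps the likelihood to a window, which is positioned so that the mass removed at the top equals the mass added at the bottom.

\begin{lemma}
\label{lem:clamp}
(Balanced Clamping) Equip $\Xb$ with any probability measure, with expectation $\E$. There is a repair operator $T$ on the bounded nonnegative measurable functions such that
\begin{equation}
\label{eq:clamp1}
K^{-1}\,Tu(\bot)\le Tu(z)\le K\,Tu(\bot)\qquad\text{for every }z\in\Xb,
\end{equation}
and
\begin{equation}
\label{eq:clamp2}
\tfrac12\E|Tu-u|\le\E\big(u-Ku(\bot)\big)_++K^{-1}\E\big(u(\bot)-Ku\big)_+ .
\end{equation}
If $u$ depends measurably on further parameters, so does $Tu$.
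\end{lemma}
\begin{proof}
Let $\kappa(z)=K$ for $z\in\X$, and let $\kappa(\bot)=1$. For $c\ge0$ put
\[
\psi_u(c)=\E(c/\kappa-u)_+-\E(u-\kappa c)_+ .
\]
This function is continuous and nondecreasing, with $\psi_u(0)\le0\le\psi_u(\sup u)$. Let $c(u)$ be its least zero, and define
\[
Tu(z)=\min\big\{\max\{u(z),\,c(u)/\kappa(z)\},\ \kappa(z)c(u)\big\}.
\]
Then $Tu(\bot)=c(u)$, which gives \eqref{eq:clamp1}. Homogeneity is clear, and $\E(Tu-u)=\psi_u(c(u))=0$. If $u\le v$, then $\psi_u\ge\psi_v$. Hence $c(u)\le c(v)$ and $Tu\le Tv$. Measurability holds because, for $t\ge0$, we have $c(u)\le t$ exactly when $\psi_u(t)\ge0$.

With $c=c(u)$ we have
\[
\tfrac12\E|Tu-u|=\E(u-\kappa c)_+=\E(c/\kappa-u)_+ .
\]
If $c\ge u(\bot)$, the middle expression is at most $\E(u-\kappa u(\bot))_+$. If $c<u(\bot)$, the last expression is at most $\E(u(\bot)/\kappa-u)_+$. In both bounds the integrand vanishes at $z=\bot$, so we may replace $\kappa$ by $K$. This proves \eqref{eq:clamp2}.
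\end{proof}

The second operator acts on the count of one record type. It is a weighted isotonic regression, and \eqref{eq:minmax} below is the classical min-max formula for it \cite{rwd88}. We include the argument because our index set is infinite.

\begin{lemma}
\label{lem:line}
(Repair on a Line) For a summable $u:\Z\to[0,\infty)$, let
\begin{equation}
\label{eq:minmax}
Tu(k)=\inf_{i\le k}\ \sup_{j\ge k}\ \frac{\sum_{l=i}^ju(l)}{\sum_{l=i}^jK^{l-k}} .
\end{equation}
Then $T$ is a repair operator for counting measure, and it commutes with translations. It satisfies $Tu(k+1)\le K\,Tu(k)$ for all $k$, and
\begin{equation}
\label{eq:linecost}
\frac12\sum_k|Tu(k)-u(k)|\le\frac1{K-1}\sum_k\big(u(k+1)-Ku(k)\big)_+ .
\end{equation}
\end{lemma}
\begin{proof}
Monotonicity, homogeneity and commutation with translations can be read from \eqref{eq:minmax}. Put $t_k=\sum_{l\le k}K^l$. Let $U$ be the continuous function on $[0,\infty)$ with $U(0)=0$ and $U(t_k)=\sum_{l\le k}u(l)$, which is affine between consecutive knots $t_k$. Let $C$ be its least concave majorant. Then $C$ is nondecreasing, is affine between consecutive knots, and tends to $\|u\|_1$ at infinity. Also $C(0+)=0$, because $U(t_k)+\|u\|_1t/t_k$ is an affine majorant of $U(t)$ for every $k$.

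Let $s_k$ be the slope of $C$ on $[t_{k-1},t_k]$. We claim that $Tu(k)=K^ks_k$. The ratio in \eqref{eq:minmax} is $K^k$ times the slope of the chord of $U$ from $t_{i-1}$ to $t_j$. Let $[a,b]\supseteq[t_{k-1},t_k]$ be the maximal interval on which $C$ is affine. Each finite endpoint is a knot or $0$, and $C=U$ there by minimality of $C$. If $b<\infty$, every chord from $t_{i-1}$ to $b$ has slope at least $s_k$. If $b=\infty$, then $s_k=0$ and every chord has slope at least $s_k$. Thus $Tu(k)\ge K^ks_k$. Conversely, every chord from $a$ to $t_j$ has slope at most $s_k$. Choosing $t_{i-1}=a$, or letting $i\to-\infty$ if $a=0$, proves the claim.

It follows that $Tu(k)=C(t_k)-C(t_{k-1})$, so $T$ preserves mass. Concavity gives $s_{k+1}\le s_k$, which is $Tu(k+1)\le K\,Tu(k)$. Finally, taking $i=k$ in \eqref{eq:minmax} and telescoping,
\[
Tu(k)-u(k)\le\sup_{j\ge k}K^{k-j}u(j)-u(k)\le\sum_{l\ge k}K^{k-l-1}\big(u(l+1)-Ku(l)\big)_+ .
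\]
Since mass is preserved, the left side of \eqref{eq:linecost} equals $\sum_k(Tu(k)-u(k))_+$. Summing the last bound over $k$ completes the proof.
\end{proof}

\section{Pure-Differential Privacy of the Repaired Mechanism}
\label{sec:pure}

We now apply each operator in every direction in turn.

\subsection{Arbitrary mechanisms on independent clients}

\begin{theorem}
\label{thm:indep}
(Purification for Independent Clients) Let $\M$ be an $(\eps,\delta)$-DP mechanism on $\Xb^n$ that has densities. Let $\pi=\pi_1\otimes\dots\otimes\pi_n$ be any product probability measure on $\Xb^n$. Then there is a mechanism $\M'$ that is $2\eps$-DP on all of $\Xb^n$ and satisfies
\[
\E_{x\sim\pi}\,\TV\big(\M(x),\M'(x)\big)\le4n\delta .
\]
\end{theorem}
\begin{proof}
We may assume that $0<4n\delta<1$. For a function $g(x,y)$ write $I(g)=\int\E_{x\sim\pi}\,g(x,y)\,d\nu(y)$, and define $R_jg(x,y)=g(x^{(j)},y)$. The violations of client $j$ are
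\[
V_j^+(g)=I\big((g-KR_jg)_+\big),\qquad V_j^-(g)=I\big((R_jg-Kg)_+\big).
\]
By \eqref{eq:hockey}, the density $p$ of $\M$ has $V_j^\pm(p)\le\delta$ for all $j$.

We first truncate. Let $g_0=\min\{p,L\}$, where the constant $L$ is so large that
\begin{equation}
\label{eq:trunc}
I(p-g_0)\le(1-K^{-1})n\delta .
\end{equation}
For $a,b\ge0$ we have $(\min\{a,L\}-K\min\{b,L\})_+\le(a-Kb)_+$. Hence $V_j^\pm(g_0)\le\delta$.

Let $T_i$ apply the operator of Lemma~\ref{lem:clamp}, with the measure $\pi_i$, to the variable $x_i$. It does so for every $y$ and for every value in $\Xb$ of each other coordinate. For fixed $y$, this is a repair operator on $(\Xb^n,\pi)$. It commutes with $R_j$ for $j\ne i$, since the two act on different coordinates. Define $g_i=T_ig_{i-1}$ and $q=g_n$.

By \eqref{eq:clamp1}, we have $K^{-1}R_ig_i\le g_i\le KR_ig_i$ everywhere. By Lemma~\ref{lem:contract}, the later steps preserve these inequalities. Thus
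\begin{equation}
\label{eq:qpure}
q(x,y)\le Kq(x',y)\qquad\text{for all neighbors $x,x'$ and all $y$.}
\end{equation}
The same lemma shows that the steps before the $i$th do not increase $V_i^\pm$, so $V_i^\pm(g_{i-1})\le\delta$. Integrating \eqref{eq:clamp2} gives $\frac12I(|g_i-g_{i-1}|)\le(1+K^{-1})\delta$. Each step preserves mass, so
\[
I\big((q-g_0)_+\big)=I\big((g_0-q)_+\big)\le(1+K^{-1})n\delta .
\]
Together with \eqref{eq:trunc} and $g_0\le p$, this yields
\begin{equation}
\label{eq:qclose}
I\big((p-q)_+\big)\le2n\delta,\qquad I\big((q-p)_+\big)\le2n\delta .
\end{equation}

Let $Z(x)=\int q(x,y)\,d\nu(y)$. Its mean under $\pi$ is $I(g_0)\in(0,1]$, so $Z$ is finite and positive at some dataset. By \eqref{eq:qpure}, we have $Z(x)\le KZ(x')$ for all neighbors, so $Z$ is finite and positive at every dataset. Let $\M'(x)$ have density $q(x,\cdot)/Z(x)$. The numerator and the denominator each change by a factor of at most $K$ between neighbors, so $\M'$ is $2\eps$-DP. Lemma~\ref{lem:norm} and \eqref{eq:qclose} give the bound on the distance.
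\end{proof}

\begin{remark}
\label{rem:swap}
(Replacement of a Record) Suppose that $\M$ is defined on $\X^n$ and is $(\eps,\delta)$-DP under replacement of one record. Reading $\bot$ as a fixed default record extends $\M$ to an $(\eps,\delta)$-DP mechanism on $\Xb^n$. The resulting $\M'$ is $4\eps$-DP under replacement.
\end{remark}

The theorem uses nothing about how $\M$ works. It applies, for example, to the full list of iterates of subsampled noisy gradient descent, however long the run and however large the model. Read in the other direction, it transfers lower bounds. If no $2\eps$-DP mechanism solves a task on independent clients with probability above $\gamma$, then no $(\eps,\delta)$-DP mechanism with densities solves it with probability above $\gamma+4n\delta$. The mechanism $\M'$ depends on $\pi$, and Proposition~\ref{prop:code} shows that it must.

The repair also preserves the marginal law of the output, apart from the truncation. This has a consequence for adaptive data analysis. Recall from \cite{dfhprr15} that the approximate max-information satisfies $I_\infty^\beta(X;Y)\le k$, in nats, if
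\[
\Pr[(X,Y)\in O]\le e^k\Pr[(X',Y)\in O]+\beta
\]
for all measurable $O$. Here $X'$ is a copy of $X$ that is independent of $Y$.

\begin{corollary}
\label{cor:maxinfo}
(Max-Information) In the setting of Theorem~\ref{thm:indep} or Remark~\ref{rem:swap}, let $\delta>0$ and $X\sim\pi$. For every $\beta\in(0,1)$,
\[
I_\infty^{\beta+2n\delta}\big(X;\M(X)\big)\le2n\eps^2+\eps\sqrt{2n\ln(1/\beta)} .
\]
\end{corollary}
\begin{proof}
Let $k$ be the right side and let $v=n\eps^2$. Take $q$ from the preceding proof; its construction used only $\delta>0$. Put $r(y)=\E\,q(X,y)$, and note that $r(y)=\E\,g_0(X,y)\le\E\,p(X,y)$.

Fix $y$ with $r(y)>0$, and let $\ell(x)=\ln(q(x,y)/r(y))$. By \eqref{eq:qpure}, this function is finite, and it changes by at most $2\eps$ when one coordinate is replaced. Jensen's inequality gives $\E\,\ell(X)\le0$. The bounded differences inequality \cite{mcd89} then gives $\E\,e^{\lambda\ell(X)}\le e^{\lambda^2v/2}$ for $\lambda\ge0$. With $\lambda=k/v\ge2$,
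\[
\E\big[e^{\ell(X)}\mathbf 1\{\ell(X)>k\}\big]\le e^{\lambda^2v/2-(\lambda-1)k}=e^{-k(k-2v)/(2v)}\le\beta .
\]
Therefore $I(q\mathbf 1_O)\le e^kI(r\mathbf 1_O)+\beta\le e^k\Pr[(X',\M(X))\in O]+\beta$. By \eqref{eq:qclose}, we also have $I(p\mathbf 1_O)\le I(q\mathbf 1_O)+2n\delta$.
\end{proof}

The bound of \cite{rrst16} has a term of order $n\sqrt{\delta/\eps}$ in both the information and the failure probability, so it requires $\delta\ll\eps/n^2$. Corollary~\ref{cor:maxinfo} covers the whole range $\delta\ll1/n$.

\subsection{Linear queries on arbitrary datasets}

Additive noise has the same error law on every dataset. For linear queries we can therefore repair on average and obtain a guarantee in the worst case. No normalization is needed, so the budget does not change. The averaging step below is the one used in \cite{bdkt12} to make the error of a mechanism independent of the data.

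\begin{theorem}
\label{thm:linear}
(Purification for Linear Queries) Let $A$ be a linear query over $N$ record types, and let $\M$ be any $(\eps,\delta)$-DP mechanism from histograms to $\R^m$. For every
\[
\beta>\frac{2N\delta}{e^\eps-1}
\]
there is a law $Q$ with the following two properties.
\begin{enumerate}
\item The mechanism $Ax+Y$ with $Y\sim Q$ is $\eps$-DP.
\item $Q$ is within total variation distance $\beta$ of an average of the laws of $\M(x)-Ax$ over finitely many histograms $x$.
\end{enumerate}
In particular, if $\M$ adds noise with law $P$, then $\TV(P,Q)\le\beta$.
\end{theorem}
\begin{proof}
Let $\Lambda=\{0,\dots,L-1\}^N$, with $L$ to be chosen. Let $\nu$ be the sum of the laws of $\M(x)$ over $x\in\Lambda$, and let $p(x,\cdot)$ be their densities. Define a probability density on $\Z^N\times\R^m$ by
\[
g(x,y)=L^{-N}p(x,y)\ \text{ for }x\in\Lambda,\qquad g(x,y)=0\ \text{ otherwise.}
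\]
For each of the $2N$ vectors $e\in\{\pm e_1,\dots,\pm e_N\}$, put
\[
V_e(g)=\int\sum_{x\in\Z^N}\big(g(x+e,y)-Kg(x,y)\big)_+\,d\nu(y).
\]
By \eqref{eq:hockey}, the terms with $x$ and $x+e$ both in $\Lambda$ contribute at most $\delta$. The terms with $x+e\in\Lambda$ and $x\notin\Lambda$ contribute $1/L$, and the others vanish. Thus $V_e(g)\le\delta+1/L$.

Let $T_e$ apply the operator of Lemma~\ref{lem:line} to every line $k\mapsto g(x+ke,y)$. For fixed $y$, this is a repair operator on $\Z^N$ that commutes with all translations. It preserves measurability in $y$ by \eqref{eq:minmax}. It makes the constraint in direction $e$ hold everywhere. By Lemma~\ref{lem:contract}, it increases no $V_{e'}$ and destroys no constraint that already holds, including the one for $e'=-e$.

Apply the $2N$ operators in any order. The result is a probability density $q$ with
\begin{equation}
\label{eq:lattice}
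q(x+e,y)\le Kq(x,y)\qquad\text{for all }x,\ y,\ e .
\end{equation}
By \eqref{eq:linecost}, we have $\TV(g,q)\le2N(\delta+1/L)/(K-1)$. This is at most $\beta$ when $L$ is large.

Let $Q$ be the law of $y-Ax$ under $q$. Under $g$, the law of $y-Ax$ is the average of the laws of $\M(x)-Ax$ over $\Lambda$. This proves the second property. For the first, a change of the summation variable and \eqref{eq:lattice} give
\[
Q(S-Ae)=\int\sum_xq(x+e,y)\,\mathbf 1\{y-Ax\in S\}\,d\nu(y)\le KQ(S).\qedhere
\]
\end{proof}

\begin{corollary}
\label{cor:success}
(Small $\delta$ Does Not Improve Accuracy) Let $S\subseteq\R^m$ be any measurable set of acceptable errors. Define
\[
\mathrm{succ}(\eps,\delta)=\sup_\M\ \inf_{x\in\Z_{\ge0}^N}\Pr[\M(x)-Ax\in S],
\]
where $\M$ ranges over all $(\eps,\delta)$-DP mechanisms. Then
\[
\mathrm{succ}(\eps,0)\le\mathrm{succ}(\eps,\delta)\le\mathrm{succ}(\eps,0)+\frac{2N\delta}{e^\eps-1}.
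\]
\end{corollary}
\begin{proof}
The first inequality is immediate. For the second, the law in Theorem~\ref{thm:linear} satisfies $Q(S)\ge\inf_x\Pr[\M(x)-Ax\in S]-\beta$.
\end{proof}

The set $S$ need not be convex, symmetric or bounded, and the number $m$ of queries plays no role. Neither $\eps$ nor $S$ is enlarged. As in \cite{ht10,bdkt12}, accuracy is required on datasets of all sizes.

\section{Privacy Scaling with the Sensitivity Set}
\label{sec:scale}

Theorem~\ref{thm:linear} pays separately for each element of the sensitivity set $B$. It says nothing when $B$ is infinite, as it is for a query that is only known to have bounded $\ell_2$-sensitivity. In this section we replace the sum over $B$ by a supremum.

\begin{definition}
(Joint Violation) Let $B\subset\R^m$ be bounded and symmetric, and fix a countable dense subset $B_0\subseteq B$. For $\eps\ge0$, the joint violation of a Lebesgue density $p$ is
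\[
\bar\delta(\eps)=\int\sup_{b\in B_0}\big(p(y-b)-e^\eps p(y)\big)_+\,dy .
\]
The usual $\delta$ of the noise is the same expression with the supremum outside the integral. \stopdef
\end{definition}

The quantity $\bar\delta$ concerns a single client, whereas a pure density is constrained under shifts by arbitrarily long sums of elements of $B$. Pl\"unnecke's inequality bridges a similar gap: if adding $B$ enlarges a set only a little, then adding $B$ repeatedly enlarges some subset of it slowly. We use a version of Petridis's argument \cite{pet12} for functions.

\begin{theorem}
\label{thm:joint}
(Purification for General Additive Noise) For every density $p$ on $\R^m$ and all $0\le\eps<\eps'$, there is a density $q$ that is $\eps'$-pure for $B$ and satisfies
\[
\TV(p,q)\le\frac{2\,\bar\delta(\eps)}{e^{\eps'}-e^\eps}.
\]
\end{theorem}
\begin{proof}
We may assume that the right side is less than $1$, since otherwise a wide Laplace density will do. Define $\eta>0$ by $e^{\eps'}=K(1+2\eta)$. For an integrable $u\ge0$, let
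\[
Wu(y)=u(y)\vee K^{-1}\sup_{b\in B_0}u(y-b),\qquad J(u)=\int Wu-(1+\eta)\int u .
\]
Then $\int Wp=1+\bar\delta(\eps)/K<\infty$. The functional $J$ is convex, homogeneous and invariant under translations. We have $W(u\vee v)=Wu\vee Wv$ and $W(u\wedge v)\le Wu\wedge Wv$. Hence, whenever $J(u)$ and $J(v)$ are finite,
\begin{equation}
\label{eq:submod}
J(u\vee v)+J(u\wedge v)\le J(u)+J(v).
\end{equation}

The set $\{u:0\le u\le p\}$ is weakly compact in $L^1$. On it, $J$ is lower semicontinuous in norm by Fatou's lemma, and therefore weakly by convexity. Let $u_*$ minimize $J$ on this set. Put $a_h=\int W^hu_*$ and $d=a_1-a_0$. The inequality $J(u_*)\le J(p)$ reads
\begin{equation}
\label{eq:budget}
\frac d\eta+(1-a_0)\le\frac{\bar\delta(\eps)}{K\eta}=\frac{2\,\bar\delta(\eps)}{e^{\eps'}-e^\eps}.
\end{equation}

Let $v$ be a positive multiple of a translate of $u_*$. By minimality, homogeneity and invariance, $J(v)\le J(v')$ whenever $0\le v'\le v$. Taking $v'=u\wedge v$ in \eqref{eq:submod} gives $J(u\vee v)\le J(u)$. Now $W^hu_*$ is the supremum of $u_*$ and countably many such functions $v$. Add them to $u_*$ one at a time. Each partial supremum $u$ satisfies $J(u)\le J(u_*)$, that is,
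\[
\int Wu\le(1+\eta)\int u+d-\eta a_0 .
\]
By monotone convergence, $a_{h+1}-a_0\le(1+\eta)(a_h-a_0)+d$. Induction gives
\begin{equation}
\label{eq:growth}
a_h-a_0\le\frac d\eta\big((1+\eta)^h-1\big).
\end{equation}

Let $r=1/(1+2\eta)$ and $g=(1-r)\sum_{h\ge0}r^hW^hu_*$. Then $g\ge u_*$, and \eqref{eq:growth} gives
\[
\int(g-u_*)\le\frac d\eta\left(\frac{1-r}{1-r(1+\eta)}-1\right)=\frac d\eta .
\]
So $\int|g-p|$ is at most the left side of \eqref{eq:budget}. In particular, $\int g>0$.

For $b\in B_0$ we have $W^hu_*(y-b)\le K\,W^{h+1}u_*(y)$. Hence
\[
g(y-b)\le(K/r)\,g(y)=e^{\eps'}g(y).
\]
Translation is continuous in $L^1$, so for each $b\in B$ the same inequality holds almost everywhere. Normalize $g$ and apply Lemma~\ref{lem:norm}.
\end{proof}

\begin{remark}
(Maximal Leakage) The number $\mathcal L=\ln(1+\bar\delta(0))$ is the maximal leakage \cite{iwk20} from a shift $b\in B_0\cup\{0\}$ to its noisy value. It bounds an adversary's gain in guessing on average over outputs, and $\eps$-purity implies $\mathcal L\le\eps$. Theorem~\ref{thm:joint} gives a converse for additive noise. Noise with leakage $\mathcal L$ is within distance $2(e^{\mathcal L}-1)/(e^{\eps'}-1)$ of $\eps'$-pure noise, in every dimension.
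\end{remark}

We now return to the comparison with the Gaussian mechanism made in \cite{za25}. Rescale the query so that the noise is $G\sim\mathcal N(0,I_m)$. Put
\[
\Delta=\sup_{b\in B}\|b\|_2,\qquad h(y)=\sup_{b\in B}\langle b,y\rangle,\qquad w=\E\,h(G).
\]
Thus $\Delta$ is the $\ell_2$-sensitivity and $w$ is the Gaussian width of $B$. Gaussian width has previously appeared in lower bounds for approximate privacy \cite{kn17}. We use the Gaussian concentration inequality: a $\lambda$-Lipschitz function of $G$ exceeds its mean by more than $t$ with probability at most $e^{-t^2/(2\lambda^2)}$.

\begin{theorem}
\label{thm:gauss}
(The Pure Budget of Gaussian Noise) Let $0<\Delta\le1$ and $\beta\in(0,1)$. Let $\eps_*$ be the infimum of those $\eps$ for which some law within total variation distance $\beta$ of $\mathcal N(0,I_m)$ is $\eps$-pure for $B$. Then
\[
w-2\Delta-2\Big(2+\sqrt{2\ln\tfrac2{1-\beta}}\Big)\sqrt{\Delta w}\ \le\ \eps_*\ \le\ w+\Delta\Big(2+\sqrt{2\ln\tfrac3\beta}\Big).
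\]
In particular, for every fixed $\beta$ we have $\eps_*=(1+o(1))\,w$ as $w/\Delta\to\infty$.
\end{theorem}
\begin{proof}
We begin with the upper bound. Let $t=\sqrt{2\ln(3/\beta)}$ and $\eps=w+\Delta^2+\Delta t$. The Gaussian density satisfies $p(y-b)\le e^{h(y)}p(y)$ for $b\in B$, and $h$ is $\Delta$-Lipschitz. Hence
\begin{align*}
\bar\delta(\eps)&\le\E\big(e^{h(G)}-e^\eps\big)_+=e^\eps\int_0^\infty e^s\Pr[h(G)>\eps+s]\,ds\\
&\le e^\eps\int_0^\infty e^{-t^2/2-s^2/(2\Delta^2)}\,ds=e^\eps\Delta\sqrt{\pi/2}\;e^{-t^2/2}.
\end{align*}
Apply Theorem~\ref{thm:joint} with $\eps'=\eps+\Delta$. Since $e^{\eps'}-e^\eps\ge e^\eps\Delta$, the distance is at most $\sqrt{2\pi}\,e^{-t^2/2}\le\beta$.

For the lower bound we construct a test function. Fix $\tau>0$, and let
\[
H_t(x)=\E\,h(x+\sqrt t\,G),\qquad F=H_{2\tau}-H_\tau .
\]
The function $F$ is bounded and $2\Delta$-Lipschitz. Its Gaussian mean is
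\begin{equation}
\label{eq:Fmean}
\E F(G)=w\big(\sqrt{1+2\tau}-\sqrt{1+\tau}\big)\ge\frac{w\tau}{2(1+\tau)}\ge\frac{w\tau(1-\tau)}2 .
\end{equation}

We claim that if $X$ has an $\eps_1$-pure law, then
\begin{equation}
\label{eq:Fpure}
\E F(X)\le\frac{\tau\eps_1}2+\frac{\Delta^2}4 .
\end{equation}
Let $q_t$ be the density of $Y_t=X+\sqrt t\,G$, with $G$ independent of $X$. It is smooth and positive, and $q_t(y+b)\le e^{\eps_1}q_t(y)$ for $b\in B$. The function $\ln q_t(y)+\|y\|_2^2/(2t)$ is convex, being the logarithm of a Laplace transform. Therefore
\begin{equation}
\label{eq:score}
\langle\nabla\ln q_t(y),b\rangle\le\ln\frac{q_t(y+b)}{q_t(y)}+\frac{\|b\|_2^2}{2t}\le\eps_1+\frac{\Delta^2}{2t}\qquad(b\in B).
\end{equation}
Differentiating the Gaussian kernel gives $\E[G\mid Y_t]=-\sqrt t\,\nabla\ln q_t(Y_t)$. The gradient of $h$ exists almost everywhere and lies in the closed convex hull of $B$, which is symmetric. By \eqref{eq:score},
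\begin{align*}
\E F(X)&=\int_\tau^{2\tau}\frac{\E\langle\nabla h(Y_t),G\rangle}{2\sqrt t}\,dt
=\frac12\int_\tau^{2\tau}\E\big\langle-\nabla h(Y_t),\nabla\ln q_t(Y_t)\big\rangle\,dt\\
&\le\frac{\tau\eps_1}2+\frac{\Delta^2\ln2}4 ,
\end{align*}
which proves \eqref{eq:Fpure}.

Now let $Q$ be $\eps$-pure and within distance $\beta$ of the Gaussian. Put $\ell=\ln(2/(1-\beta))$. By concentration, the event $\{F\ge\E F(G)-2\Delta\sqrt{2\ell}\}$ has Gaussian probability at least $1-e^{-\ell}$. Its probability under $Q$ is thus at least $1-e^{-\ell}-\beta=e^{-\ell}$.

Let $Q'$ be the probability law proportional to $e^{F/\Delta}Q$. A shift by $b\in B$ changes $F/\Delta$ by at most $2\Delta$, so $Q'$ is $(\eps+2\Delta)$-pure. Since the relative entropy of $Q'$ with respect to $Q$ is nonnegative,
\[
\int F\,dQ'\ge\Delta\ln\int e^{F/\Delta}\,dQ\ge\E F(G)-2\Delta\sqrt{2\ell}-\Delta\ell .
\]
Apply \eqref{eq:Fpure} to $Q'$, and use \eqref{eq:Fmean} and $\Delta\le1$. This gives
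\[
\eps\ge w-2\Delta-w\tau-\frac\Delta\tau\Big(\frac12+4\sqrt{2\ell}+2\ell\Big)\ge w-2\Delta-w\tau-\frac\Delta\tau\big(2+\sqrt{2\ell}\big)^2 .
\]
The choice $\tau=(2+\sqrt{2\ell})\sqrt{\Delta/w}$ completes the proof.
\end{proof}

The transition is sharp when $w/\Delta$ is large. With a budget slightly above $w$, some pure noise is nearly identical to the Gaussian. With a budget slightly below $w$, every pure noise can be told apart from the Gaussian with near certainty from one sample. For a histogram with $m$ cells, $w\sim\Delta\sqrt{2\ln m}$, which is the usual Gaussian budget at $\delta=1/m$. Here the recommendation of \cite{za25} to abandon the Gaussian costs almost nothing. When $B$ is a Euclidean ball, $w\sim\Delta\sqrt m$, and no choice of stability parameter or of any other noise can imitate the Gaussian for less.

\section{Error Analysis}
\label{sec:error}

The error introduced by our constructions is the probability that the pure mechanism departs from the original one. We first show that this probability is optimal in Theorem~\ref{thm:indep} up to a factor of $4$, and in Theorem~\ref{thm:linear} up to a factor of $2$, when it is small. The first example is the standard one behind the advice $\delta\ll1/n$.

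\begin{proposition}
(The Factor $n$ Is Necessary) Let $\X$ be finite and let $\pi$ be uniform on $\X^n$. There is a $(0,\delta)$-DP mechanism $\M$ such that every $\eps'$-DP mechanism $\M'$ satisfies
\[
\E_{x\sim\pi}\,\TV\big(\M(x),\M'(x)\big)\ge1-(1-\delta)^n-\frac{ne^{\eps'}}{|\X|}.
\]
\end{proposition}
\begin{proof}
Independently for each $i$, let $\M$ output $y_i=x_i$ with probability $\delta$, and $y_i=\bot$ otherwise. For $X\sim\pi$, the event that $y_i=X_i$ for some $i$ has probability $1-(1-\delta)^n$. On the other hand,
\[
\Pr[\M'(X)_i=X_i]\le e^{\eps'}\Pr[\M'(X^{(i)})_i=X_i]\le e^{\eps'}/|\X| .
\]
A union bound over $i$ completes the proof.
\end{proof}

\begin{proposition}
(The Factor $N/(e^\eps-1)$ Is Necessary) Let $A$ be the identity on $\R^N$. Let $L$ be an integer with $K^L\ge2$, and put $S=[-L,L]^N$ and $\delta=(K-1)K^{-L-1}$. In the notation of Corollary~\ref{cor:success},
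\[
\mathrm{succ}(\eps,\delta)=1,\qquad\mathrm{succ}(\eps,0)\le\exp\Big(-\frac{N\delta}{e^\eps-1}\Big).
\]
\end{proposition}
\begin{proof}
Add independent noise to each coordinate, with probabilities proportional to $K^{-|k|}$ on the integers $|k|\le L$. The normalizing sum is $(K+1-2K^{-L})/(K-1)\ge K/(K-1)$, so each endpoint has mass at most $\delta$. This mechanism is $(\eps,\delta)$-DP, and its error always lies in $S$.

Now let $Q$ be $\eps$-pure, and let $E$ be an event that does not involve the coordinate $y_i$. Shifting $L+1$ times in each direction gives
\[
Q(E,\ |y_i|>L)\ge K^{-L-1}\big(Q(E,\ y_i>-1)+Q(E,\ y_i<1)\big)\ge K^{-L-1}Q(E).
\]
By induction on $i$, we get $Q(S)\le(1-K^{-L-1})^N\le e^{-N\delta/(K-1)}$. Theorem~\ref{thm:linear}, applied to a pure mechanism, extends this bound from additive noise to all $\eps$-DP mechanisms.
\end{proof}

Finally, we show that independence and additivity cannot both be dropped, even when $\delta$ is smaller than any inverse polynomial in $n$ and $N$. The example combines a stability test in the style of \cite{dl09} with a packing argument in the style of \cite{ht10}. Take $\X$ to be a single point, so that datasets are vectors in $\{0,1\}^n$. These can also be read as histograms over $N=n$ types.

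\begin{proposition}
\label{prop:code}
(No Purification for Correlated Clients) Let $n=k^2$, where $k$ is a multiple of $4$ so large that $\delta=e^{\eps(1-k/4)}\le1/4$. There are an $(\eps,\delta)$-DP mechanism $\M$ and a law $\pi$ on datasets with the following property. Every $\eps'$-DP mechanism $\M'$ with $\E_{x\sim\pi}\TV(\M(x),\M'(x))\le1/4$ has $\eps'\ge\frac14\ln n-2$.
\end{proposition}
\begin{proof}
Greedily choose a family $\mathcal F$ of $k$-element sets of clients, any two of which share fewer than $k/2$ elements. Each choice excludes at most $\binom k{k/2}\binom{n-k/2}{k/2}$ sets, so
\[
|\mathcal F|\ge\binom n{k/2}\Big/\binom k{k/2}^2\ge(k/8)^{k/2}.
\]
Identify sets with their indicator vectors. Members of $\mathcal F$ are then more than $k$ apart in $\ell_1$.

Suppose that $j=k/2-\|x-c\|_1\ge1$ for some $c\in\mathcal F$, which is then unique. In this case $\M(x)$ outputs $c$ with probability $1/(1+K^{k/4-j})$, and a fixed symbol otherwise. On all other datasets it outputs the fixed symbol. Two neighbors cannot be assigned different members of $\mathcal F$. If both are assigned the same member, their output probabilities differ by a factor of at most $K$. If only one is assigned a member, then it has $j=1$, and the two laws are within distance $\delta$. Thus $\M$ is $(\eps,\delta)$-DP, and $\Pr[\M(c)=c]\ge1-\delta\ge3/4$.

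Let $\pi$ be uniform on $\mathcal F$. Each $c\in\mathcal F$ is $k$ steps from the empty dataset $0$, so
\[
\frac{|\mathcal F|}2\le\sum_{c\in\mathcal F}\Pr[\M'(c)=c]\le e^{k\eps'}\sum_{c\in\mathcal F}\Pr[\M'(0)=c]\le e^{k\eps'} .
\]
Hence $\eps'\ge\frac12\ln(k/8)-(\ln2)/k\ge\frac14\ln n-2$.
\end{proof}

Point masses are product measures. The proposition therefore also shows that no single $\M'$ in Theorem~\ref{thm:indep} can serve all product measures at once.

\section{Concluding Remarks}
\label{sec:conclusion}

The existence of pure noise next to the Gaussian, observed in \cite{za25}, is an instance of a general fact. On independent clients, a mechanism with $\delta\ll1/n$ is statistically close to a pure one with twice the budget. For linear queries, $\delta\ll(e^\eps-1)/N$ can be removed on all datasets with no change in the budget. For Gaussian noise and a general high-dimensional query, the budget needed is the Gaussian width. Within these ranges, and up to the factor of two in the budget, any real advantage of approximate privacy must come from data whose law is unknown or correlated, and from mechanisms other than additive noise on linear queries.

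Our theorems are existence results. The constructions work with the whole likelihood function, and we do not claim that they run in polynomial time. Unlike stable noise, the repaired noise need not belong to a family closed under convolution, so clients may not be able to generate it in independent shares. We also do not know whether the factor $2$ in the budget of Theorem~\ref{thm:indep}, which comes only from the final normalization, can be removed.

\end{document}
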